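\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage[T1]{fontenc}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{\LARGE \bf
A Square-Root Proof of Convergence\\ for Multiview Social Learning
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In multiview social learning, networked agents keep one belief for each type of signal and pool these beliefs geometrically. Sui, Cao, Vlaski, Guan and Leng proved that all beliefs concentrate on the true state almost surely, using the convergence theorem for Markov chains and the strong law of large numbers. We give a short proof that uses neither. By the arithmetic--geometric mean inequality, the expected square roots of the belief ratios obey a linear inequality, and an induction along a path shows that they decay geometrically. The argument needs no self-loop and no integrability condition, and it gives a finite-time bound. A separate short argument recovers the learning criterion for misleading signals, including its boundary case.
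\end{abstract}

\section{Introduction}

Non-Bayesian social learning describes how a group can identify an unknown state that none of its members could identify alone. Each agent repeatedly pools the beliefs of its neighbors and applies Bayes' rule to a private signal. Correct learning has been established for arithmetic pooling~\cite{jadbabaie}, geometric pooling~\cite{lalitha,nedicfast}, and wider families of rules~\cite{molavi,oukaci}; see~\cite{matta} for a systematic account. Sui et al.~\cite{sui} extended geometric pooling to agents with several types of signals. Their main theorem states that, when the likelihoods are correctly specified, every agent learns the true state from every viewpoint.

The standard proof for geometric pooling works with logarithms of belief ratios~\cite{lalitha,sui}; a compact summary is given in~\cite[Sec.~III-A]{kayaalp}. It unrolls a linear recursion, replaces the powers of the weight matrix by their limit, controls the random error of that replacement, and applies the strong law of large numbers. Positivity of the stationary distribution and of a Kullback--Leibler divergence then gives the sign of the limit. Finite-time analyses use mixing estimates and concentration inequalities instead~\cite{nedicfast}.

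In this work, we take square roots in place of logarithms and take expectations after a single update. This leaves a deterministic inequality in which each quantity is at most an average of earlier ones, with a fixed fraction lost at one node. Connectivity spreads the loss to all nodes, and the theorem follows. No stationary distribution, limit of matrix powers, law of large numbers or martingale theorem is involved, and we never have to show first that the agents approach agreement.

The ingredients have precedents. The closest is due to Huang, Lei and Hong~\cite[Lemma~2]{huang}, who apply the arithmetic--geometric mean inequality to belief ratios under doubly stochastic weights; see also~\cite{yang}. They obtain a supermartingale, and identify its limit through a consensus estimate, the strong law and Toeplitz's lemma. Taking square roots of likelihood ratios is the device of Kakutani~\cite{kakutani} and is familiar in Bayesian consistency~\cite{walker}. Nedi\'c, Olshevsky and Uribe~\cite{nediccoop} use the resulting Hellinger affinities in distributed learning, together with a mixing estimate. Our path induction is the textbook argument for absorption of a finite Markov chain~\cite{kemeny}. Our contribution is to combine the square root and the mean inequality node by node, which makes the mixing and limit arguments unnecessary.

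Section II recalls the model. Section III proves the main theorem and then, independently, the criterion of~\cite{sui} for misleading signals. Section IV works out two examples, and Section V concludes.

\section{Preliminaries and the model}

\subsection{Problem formulation}

There are $n$ agents, $p$ signal types, and a finite set $\Theta$ of states containing the true state $\theta^*$. At time $t\ge1$, agent $i$ observes a signal $s^l_{i,t}$ of each type $l$, with marginal density $f^l_i$. The arrays $(s^l_{i,t})_{i,l}$ are i.i.d.\ in $t$, and the entries of one array may be dependent. We write $\mathbb{P}^*$ and $\mathbb{E}^*$ for probability and expectation.

Agent $i$ models its type $l$ signal under state $\theta$ by a probability density $\ell^l_i(\cdot|\theta)$. Densities on a given signal space refer to a common measure $\mathrm{d}s$, so discrete signals are included. As in~\cite{sui}, we distinguish two cases.

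Circumstance 1: $\ell^l_i(\cdot|\theta^*)=f^l_i$ for all $i$ and $l$.

Circumstance 2: This equality fails for some $i$ and $l$, so signals may be misleading.

Communication is governed by a row-stochastic matrix $A=(a_{ij})$. Its graph $\mathcal{G}$ has an edge from $j$ to $i$ when $a_{ij}>0$.

\subsection{The learning strategy with multiple signals}

Agent $i$ keeps a probability distribution $\mu^l_{i,t}$ on $\Theta$ for each type $l$, starting from a given $\mu^l_{i,0}$. Fix $\gamma_1,\dots,\gamma_p\in(0,1)$ with sum $1$. The algorithm of~\cite{sui} repeats two steps, each normalized over $\theta$. Factors with exponent zero are omitted.

1) Information aggregation:
\begin{equation*}
\tilde\mu^l_{i,t+1}(\theta)\propto\prod_{j=1}^n\mu^l_{j,t}(\theta)^{\gamma_la_{ij}}\prod_{k\ne l}\mu^k_{i,t}(\theta)^{\gamma_k}.
\end{equation*}

2) Bayesian update:
\begin{equation*}
\mu^l_{i,t+1}(\theta)\propto\tilde\mu^l_{i,t+1}(\theta)\,\ell^l_i(s^l_{i,t+1}|\theta).
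\end{equation*}

Following~\cite{sui}, we regard each pair $v=(i,l)$ as a \textit{node} and write $\mu_{v,t}$, $\ell_v$ and $s_{v,t}$ accordingly. The exponent that $v=(i,l)$ gives to node $u$ in step 1) is
\begin{equation*}
w_{vu}=\begin{cases}
\gamma_la_{ij},&u=(j,l),\\
\gamma_k,&u=(i,k),\ k\ne l,\\
0,&\text{otherwise.}
\end{cases}
\end{equation*}
Thus $\sum_uw_{vu}=1$. We draw an edge $u\to v$ when $w_{vu}>0$, and let $\alpha$ be the smallest positive weight $w_{vu}$.

For a fixed $\theta\ne\theta^*$, define
\begin{equation*}
r_{v,t}=\frac{\mu_{v,t}(\theta)}{\mu_{v,t}(\theta^*)},\qquad
\lambda_{v,t}=\frac{\ell_v(s_{v,t}|\theta)}{\ell_v(s_{v,t}|\theta^*)}.
\end{equation*}
The normalizing constants cancel in the ratio, so
\begin{equation}\label{eq:ratio}
r_{v,t+1}=\lambda_{v,t+1}\prod_ur_{u,t}^{\,w_{vu}}.
\end{equation}

\section{Assumptions and results}

The hypotheses of~\cite{sui} are as follows.

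\begin{assumption}[Communication network]
a) $\mathcal{G}$ is strongly connected. b) $a_{ii}>0$ for some $i$.
\end{assumption}

\begin{assumption}[Belief and signal structure]
For every node $v$ and every $\theta\in\Theta$: a) $\mu_{v,0}(\theta)>0$; b) $\mathbb{E}^*|\log\ell_v(s_{v,1}|\theta)|<\infty$.
\end{assumption}

\begin{assumption}[Global identifiability]
For every $\theta\ne\theta^*$, there is a node $v$ at which $\ell_v(\cdot|\theta)$ and $\ell_v(\cdot|\theta^*)$ define different distributions.
\end{assumption}

Under Assumption 1a), \textit{every node reaches every other by a path of at most $n$ edges}. Indeed, a path in $\mathcal{G}$ leads from $(j,k)$ to $(i,k)$ in at most $n-1$ steps, and $(i,k)\to(i,l)$ if $k\ne l$.

Under Circumstance 1, and also under Assumption 2b), $\ell_v(s_{v,t}|\theta^*)>0$ almost surely. With Assumption 2a), the beliefs in $\theta^*$ therefore stay positive, and the ratios above are well defined.

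The following is~\cite[Theorem~1]{sui} without Assumptions 1b) and 2b).

\begin{theorem}\label{thm:main}
Under Circumstance 1 and Assumptions 1a), 2a) and 3,
\begin{equation}\label{eq:learn}
\lim_{t\to\infty}\mu^l_{i,t}(\theta^*)=1\quad\mathbb{P}^*\text{-a.s., for all $i$ and $l$.}
\end{equation}
\end{theorem}

\begin{proof}
Fix $\theta\ne\theta^*$ and put
\begin{equation*}
x_{v,t}=\mathbb{E}^*\sqrt{r_{v,t}},\qquad M_t=\max_vx_{v,t}.
\end{equation*}
Since $s_{v,t}$ has density $\ell_v(\cdot|\theta^*)$,
\begin{equation*}
\begin{aligned}
\rho_v:=\mathbb{E}^*\sqrt{\lambda_{v,t}}&=\int\sqrt{\ell_v(s|\theta)\,\ell_v(s|\theta^*)}\,\mathrm{d}s\\
&=1-\tfrac12\int\Big(\sqrt{\ell_v(s|\theta)}-\sqrt{\ell_v(s|\theta^*)}\Big)^2\mathrm{d}s.
\end{aligned}
\end{equation*}
So every $\rho_v\le1$, and Assumption 3 gives a node $z$ with $\varepsilon:=1-\rho_z>0$.

By \eqref{eq:ratio} and the arithmetic--geometric mean inequality,
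\begin{equation*}
\sqrt{r_{v,t+1}}\le\sqrt{\lambda_{v,t+1}}\,\sum_uw_{vu}\sqrt{r_{u,t}}.
\end{equation*}
The new signal is independent of the past, hence
\begin{equation}\label{eq:key}
x_{v,t+1}\le\rho_v\sum_uw_{vu}\,x_{u,t}.
\end{equation}
In particular, $M_t$ is nonincreasing, with $M_0<\infty$.

Fix $t$. We claim that if a path of $d$ edges leads from $z$ to $v$, then
\begin{equation*}
x_{v,\tau}\le(1-\varepsilon\alpha^d)M_t\quad\text{for all }\tau>t+d.
\end{equation*}
For $d=0$, \eqref{eq:key} gives $x_{z,\tau}\le\rho_zM_{\tau-1}\le(1-\varepsilon)M_t$. For $d\ge1$, let $u\to v$ be the last edge of the path. By \eqref{eq:key}, induction, and $w_{vu}\ge\alpha$,
\begin{equation*}
\begin{aligned}
x_{v,\tau}&\le w_{vu}(1-\varepsilon\alpha^{d-1})M_t+(1-w_{vu})M_t\\
&\le(1-\varepsilon\alpha^d)M_t.
\end{aligned}
\end{equation*}

Every $v$ admits such a path with $d\le n$, so
\begin{equation}\label{eq:decay}
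M_{t+n+1}\le(1-\varepsilon\alpha^n)M_t.
\end{equation}
Therefore $\mathbb{E}^*\sum_t\sqrt{r_{v,t}}\le\sum_tM_t<\infty$. The series is then finite almost surely, and so $\mu_{v,t}(\theta)\le r_{v,t}\to0$ almost surely. Summing over the finitely many $\theta\ne\theta^*$ gives \eqref{eq:learn}.
\end{proof}

The square root is what produces the loss $\varepsilon$. When the likelihoods have a common support, $\mathbb{E}^*\lambda_{v,t}=1$ however informative the signal is, so the same computation with the ratios themselves gives no decay.

The proof also gives a finite-time estimate. Since $\mu_{v,t}(\theta)\le\min\{1,r_{v,t}\}\le\sqrt{r_{v,t}}$, inequality \eqref{eq:decay} yields
\begin{equation}\label{eq:finite}
\mathbb{E}^*\mu_{v,t}(\theta)\le M_0(1-\varepsilon\alpha^n)^{\lfloor t/(n+1)\rfloor}.
\end{equation}
That geometric pooling can succeed on periodic networks is already known~\cite{lalitha}. Here that case needs no separate treatment.

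We turn to misleading signals and to~\cite[Theorem~2]{sui}. Nothing below is needed for Theorem~\ref{thm:main}. Let $\pi$ be the probability row vector with $\pi A=\pi$, and set
\begin{equation*}
\begin{aligned}
K^l_i(\theta^*,\theta)&=\mathbb{E}^*\log\lambda_{(i,l),1},\\
c(\theta)&=\sum_{l=1}^p\gamma_l\sum_{i=1}^n\pi_iK^l_i(\theta^*,\theta).
\end{aligned}
\end{equation*}
Whenever the two divergences are finite, $K^l_i(\theta^*,\theta)$ equals
$D_{\mathrm{KL}}(f^l_i\|\ell^l_i(\cdot|\theta^*))-D_{\mathrm{KL}}(f^l_i\|\ell^l_i(\cdot|\theta))$, the form used in~\cite{sui}.

The criterion concerns the drift of a random walk, and for it we do use the strong law. The stationary weights below are those found in~\cite{sui}, and the bound on disagreement is Markov's classical contraction argument~\cite{seneta}. For the boundary case $c(\theta)=0$, which the proof in~\cite{sui} does not discuss, we recall the Chung--Fuchs theorem~\cite{chungfuchs}.

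\begin{lemma}\label{lem:cf}
The partial sums $S_t$ of i.i.d.\ integrable real random variables with mean zero satisfy $\liminf_{t\to\infty}|S_t|=0$ almost surely.
\end{lemma}

\begin{theorem}\label{thm:mis}
Under Assumptions 1 and 2, in either circumstance, for all $i$, $l$ and $\theta\ne\theta^*$,
\begin{equation}\label{eq:rate}
\lim_{t\to\infty}\frac1t\log\frac{\mu^l_{i,t}(\theta)}{\mu^l_{i,t}(\theta^*)}=c(\theta)\quad\mathbb{P}^*\text{-a.s.}
\end{equation}
Moreover, \eqref{eq:learn} holds if and only if $c(\theta)<0$ for every $\theta\ne\theta^*$.
\end{theorem}

\begin{proof}
Fix $\theta\ne\theta^*$. With $W=(w_{vu})$ and the column vectors $\nu_t=(\log r_{v,t})_v$ and $L_t=(\log\lambda_{v,t})_v$, equation \eqref{eq:ratio} reads $\nu_{t+1}=W\nu_t+L_{t+1}$. The probability row vector $q_{(i,l)}=\gamma_l\pi_i$ satisfies
\begin{equation*}
(qW)_{(j,k)}=\gamma_k^2(\pi A)_j+(1-\gamma_k)\gamma_k\pi_j=q_{(j,k)}.
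\end{equation*}
Hence $Z_t=q\nu_t$ is a random walk whose steps $qL_t$ are integrable with mean $c(\theta)$. By the strong law, almost surely $Z_t/t\to c(\theta)$ and $L_t/t\to0$. Fix such an outcome.

Let $D_t=\max_v\nu_{v,t}-\min_v\nu_{v,t}$. As $|\nu_{v,t}-Z_t|\le D_t$, \eqref{eq:rate} will follow from $D_t=o(t)$. By Assumption 1b), some node $y$ has a loop. Padding paths from $y$ with this loop shows that $[W^n]_{vy}\ge\delta:=\alpha^n$ for all $v$. Each entry of $W^n\nu_t$ is thus $\delta\nu_{y,t}$ plus $1-\delta$ times a weighted average of the entries of $\nu_t$. Since $\nu_{t+n}=W^n\nu_t+o(t)$, we get
\begin{equation*}
D_{t+n}\le(1-\delta)D_t+o(t).
\end{equation*}
Given $\eta>0$, choose $C\ge\max_{t<n}D_t$ such that the last term is at most $C+\eta t$ for all $t$. Induction gives $D_t\le(C+\eta t)/\delta$. As $\eta$ is arbitrary, $D_t=o(t)$.

If every $c(\theta)$ is negative, \eqref{eq:rate} implies \eqref{eq:learn}. Conversely, \eqref{eq:learn} forces $Z_t\to-\infty$ almost surely for each $\theta\ne\theta^*$. This excludes $c(\theta)>0$ by the strong law, and $c(\theta)=0$ by Lemma~\ref{lem:cf}.
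\end{proof}

\section{Numerical examples}

Both examples are computed directly. In each, $p=2$, $\Theta=\{\theta^*,\theta\}$, and the initial beliefs are uniform.

\subsection{Learning with one informative view}

\begin{example}
Let $n=2$, $a_{12}=a_{21}=1$ and $\gamma_1=\gamma_2=1/2$, under Circumstance 1. Suppose that only the node $z=(1,1)$ distinguishes the states, with
\begin{equation*}
\ell_z(s|\theta^*)=(1+s)^{-2},\qquad\ell_z(s|\theta)=e^{-s},\qquad s\ge0.
\end{equation*}
The four nodes form a bipartite cycle, so the powers of $W$ do not converge. Also $\mathbb{E}^*|\log\ell_z(s_{z,1}|\theta)|=\mathbb{E}^*s_{z,1}=\infty$. Assumptions 1b) and 2b) both fail, but Theorem~\ref{thm:main} applies. We have $M_0=1$, $\alpha=1/2$ and
\begin{equation*}
\rho_z=\int_0^\infty\frac{e^{-s/2}}{1+s}\,\mathrm{d}s\approx0.923,
\end{equation*}
so \eqref{eq:finite} gives $\mathbb{E}^*\mu_{v,t}(\theta)\le0.981^{\lfloor t/3\rfloor}$ at every node.
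\end{example}

\subsection{Learning with one misleading view}

\begin{example}
Take any network satisfying Assumption 1, and let every signal have law $\mathcal{N}(0,1)$. For type 1, all agents associate $\mathcal{N}(0,1)$ with $\theta^*$ and $\mathcal{N}(1,1)$ with $\theta$. For type 2, the two models are interchanged. Then $K^1_i=-1/2$, $K^2_i=1/2$ and $c(\theta)=(\gamma_2-\gamma_1)/2$. By Theorem~\ref{thm:mis}, the group learns $\theta^*$ exactly when $\gamma_1>1/2$. Equal weights give the boundary case, in which learning fails.
\end{example}

\section{Conclusion and future work}

The convergence theorem for multiview social learning follows from the one-step inequality \eqref{eq:key} and the connectivity of the network. This proof uses fewer hypotheses than the original and gives the finite-time bound \eqref{eq:finite}. That bound accounts for only one informative node and one path to each other node, so it is generally far from sharp. The exact almost sure exponent is supplied separately by Theorem~\ref{thm:mis}. Since \eqref{eq:key} makes no reference to a stationary distribution, a natural next step is to apply it when the network and the weights of the views change over time.

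\end{document}
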